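# All Nested Expectations at Once: The Minimax Cost of the Law of a Conditional Expectation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the cost of computing nested expectations simultaneously for all outer functions in a Hölder ball. For Lipschitz outer functions, this amounts to estimating the law of the inner conditional expectation in Wasserstein distance. We determine the minimax cost over all adaptive randomised algorithms, up to logarithms. The result covers every Hölder order, every output dimension, and all the Sobolev classes used for nested kernel quadrature. In one regime the lower bound is a true two-stage bound: it is polynomially larger than the cost of either stage alone. We also solve the black-box version of the problem. There, Wasserstein accuracy $\Delta$ for a scalar conditional expectation costs exactly order $\Delta^{-3}$. If the law has a smooth density on $\mathbb R^m$, the minimax rate is that of ordinary density estimation in dimension $m+2$.

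## 1. Introduction

We study the family of nested expectations

$$
I(f):=\mathbb E_{\theta\sim\mathbb Q}\big[f(J(\theta))\big],\qquad J(\theta):=\mathbb E_{X\sim\mathbb P_\theta}[g(X,\theta)],
$$

where $g:\mathcal X\times\Theta\to\mathbb R^m$ is expensive to evaluate and $f:\mathbb R^m\to\mathbb R$ is cheap. Writing $\mu$ for the law of $J(\theta)$, we have $I(f)=\mu(f)$.

One outer function is often not enough. A risk manager wants value-at-risk at all levels. A health economist varies the decision problem after seeing the simulation. A robust objective is a supremum over outer functions. These tasks call for an estimate $\hat\mu$ with small error

$$
d_\alpha(\hat\mu,\mu):=\sup_{\|f\|_{C^\alpha}\le1}|\hat\mu(f)-\mu(f)|.
$$

For laws on a bounded set, $d_1$ is equivalent to the Wasserstein distance $W_1$. When $m=1$, $W_1$ is the $L_1$ distance between quantile curves.

Most existing guarantees concern a single $f$. To reach error $\Delta$, nested Monte Carlo needs $\mathcal O(\Delta^{-3})$ or $\mathcal O(\Delta^{-4})$ evaluations, and multilevel Monte Carlo (MLMC) needs $\tilde{\mathcal O}(\Delta^{-2})$. Chen, Naslidnyk and Briol (2025) introduced *nested kernel quadrature* (NKQ), which exploits Sobolev smoothness $s_{\mathcal X}$ in $x$ and $s_\Theta$ in $\theta$. With $a=s_{\mathcal X}/d_{\mathcal X}>1/2$ and $b=s_\Theta/d_\Theta>1/2$, its cost for one smooth $f$ is $\tilde{\mathcal O}(\Delta^{-1/a-1/b})$. They asked for minimax lower bounds that use both stages, observing that known arguments reduce two-stage problems to one stage.

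We give such bounds for the loss $d_\alpha$, together with matching estimators. For example, take $m=\alpha=1$, $b<1$ and $|a-b|<1/2$. The minimax cost is then of exact order

$$
\Delta^{-1-\frac{2(1-b)}{2a+1}}.
$$

The inner stage alone costs $\Delta^{-2/(2a+1)}$ and the outer stage alone costs $\Delta^{-2/(1+b)}$. Both are polynomially smaller, so reducing to either stage cannot give this bound.

Section 3 presents the estimators. Section 4 gives the rates for Sobolev integrands (Theorem 1) and for black-box simulators (Theorem 2). All proofs are in the supplementary material.

## 2. Background

**Notation.** Let $\mathcal X=[0,1]^{d_{\mathcal X}}$ and $\Theta=[0,1]^{d_\Theta}$, and let $s_{\mathcal X},s_\Theta\ge0$ be real. We abbreviate

$$
d=d_\Theta,\qquad s=s_\Theta,\qquad a=\frac{s_{\mathcal X}}{d_{\mathcal X}},\qquad A=a+\frac12,\qquad b=\frac sd .
$$

The norm $\|f\|_{C^\alpha}$ bounds the derivatives up to order $\lceil\alpha\rceil-1$ and the $(\alpha+1-\lceil\alpha\rceil)$-Hölder constants of the highest ones. Thus $\alpha=1$ means bounded and Lipschitz. The law of $Z(\theta)$ is $Z_\#\mathbb Q$, and $x\wedge y=\min\{x,y\}$. Constants in $\lesssim$ and $\asymp$ depend only on the fixed parameters of the problem, and $\tilde{\mathcal O}$ hides logarithms.

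**Setting.** The measure $\mathbb Q$ is known and has a density bounded above and away from zero. We take $\mathbb P_\theta$ uniform, since a known smooth positive density can be absorbed into $g$. The class of integrands is

$$
\mathcal G:=\{g\text{ continuous}:\ \|g\|_{\mathcal H}\le1,\ |g|\le1\},\qquad \mathcal H:=W_2^{s_{\mathcal X}}(\mathcal X)\otimes W_2^{s_\Theta}(\Theta),
$$

with norms of $\mathbb R^m$-valued functions taken in the usual way. Up to its radius, this class contains the integrands in Theorem 1 of Chen et al. (2025). Their Assumption (3) implies $\iint p_\theta(x)^2\,dx\,d\theta\le1$, so their $\mathbb P_\theta$ is uniform too.

An algorithm evaluates $g$ at points chosen adaptively and at random, and returns a finite signed measure $\hat\mu$. The minimax error is

$$
e_n:=\inf\ \sup_{g\in\mathcal G}\ \mathbb E\,d_\alpha(\hat\mu,\mu),
$$

where the infimum is over algorithms using at most $n$ evaluations on average for each $g\in\mathcal G$. Only evaluations are charged. The form of the output is immaterial: any family of estimates $(\hat I(f))_f$ can be replaced by a nearest probability measure on the unit ball, which at most doubles the error.

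**Existing Methods for Nested Expectations.** For one outer function, see Gordy and Juneja (2010) and Rainforth et al. (2018) on nested Monte Carlo, and Giles (2015) and Giles and Haji-Ali (2019) on MLMC. Regression methods are analysed by Liu et al. (2023), and quasi-Monte Carlo methods by Bartuska et al. (2024, 2026).

For the law itself, Lee and Glynn (2003) estimate the distribution function and Steckley et al. (2016) estimate the density. Giles, Nagapetyan and Ritter (2015) combine MLMC with smoothing to estimate distribution functions and densities. These works analyse particular estimators. Wang et al. (2022) prove lower bounds under adaptive sampling with Gaussian noise, for scalar functionals such as the median. Sagiv (2020) bounds the Wasserstein error of a surrogate's law by the surrogate's $L_p$ error. Recovering the function $J$ itself is the problem of parametric integration (Heinrich and Sindambiwe, 1999; Heinrich, 2023).

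**Sampling Operators.** We use randomly shifted interpolation, as in Heinrich (2023). Fix an integer $\nu>\max\{s_{\mathcal X},s_\Theta\}$ and draw $\upsilon$ uniformly from $[0,1]^d$. On the unit cube, interpolate by polynomials of coordinate degree less than $\nu$ at the points $(i+\upsilon)/\nu$, $i\in\{0,\dots,\nu-1\}^d$. Let $V_j$ apply a rescaled copy of this rule on each of the $T_j:=2^{jd}$ dyadic cells of side $2^{-j}$, and set $V_{-1}=0$.

Let $U_\ell$ be the analogous operator on $\mathcal X$ at level $\lfloor\ell/d_{\mathcal X}\rfloor$, with an independent shift. It uses $\mathcal O(2^\ell)$ nodes.

## 3. Nested Quadrature for the Law

Let $N_\ell=2^\ell$ for $0\le\ell\le L:=\lfloor\log_2n\rfloor$.

**Stage I.** Draw uniform points $x_1,x_2,\dots$ in $\mathcal X$, independently of each other and of the shifts. The same points are used for every $\theta$. Set $J_{-1}=0$ and

$$
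J_\ell(\theta):=\int_{\mathcal X}(U_\ell g)(x,\theta)\,dx+\frac1{N_\ell}\sum_{i=1}^{N_\ell}(g-U_\ell g)(x_i,\theta).
$$

This is the variance reduction of Bakhvalov (1959). When $a>1/2$, one may take $U_\ell$ to be Matérn interpolation on a grid, and the first term is then a kernel quadrature rule.

**Stage II, correcting the measure.** Let $j(\ell)$ be the largest $j$ with $N_\ell T_j\le n$. For $-1\le\ell\le L$, define

$$
Z_\ell:=J_\ell+\sum_{k=\ell+1}^{L}V_{j(k)}(J_k-J_{k-1}).
$$

The function $Z_{-1}$ is a sparse-grid surrogate for $J$ of the kind used in parametric integration, and $Z_L=J_L$. Once the surrogate is built, one value of $Z_\ell$ costs $\mathcal O(N_\ell)$ evaluations. With $M_\ell=\lceil n/N_\ell\rceil$ independent samples $\theta_{\ell t}\sim\mathbb Q$, set

$$
\hat\mu_{\rm I}:=(Z_{-1})_\#\mathbb Q+\sum_{\ell=0}^L\frac1{M_\ell}\sum_{t=1}^{M_\ell}\big(\delta_{Z_\ell(\theta_{\ell t})}-\delta_{Z_{\ell-1}(\theta_{\ell t})}\big).
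$$

This uses $\mathcal O(n\log n)$ evaluations.

**Stage II, correcting the function.** For smoother $J$ and $f$, we spread each correction over a whole cell. Suppose $b>1/2$, and let $L'$ be the least integer with $T_{L'}^{-b}\le n^{-A}$. Put

$$
D_{\ell j}:=(V_j-V_{j-1})(J_\ell-J_{\ell-1}),\qquad \pi_{\ell j}:=1\wedge\frac n{N_\ell T_j}.
$$

For each cell $c$ of side $2^{-j}$, draw an independent $B_{\ell jc}\sim\mathrm{Bernoulli}(\pi_{\ell j})$. Set

$$
\hat J:=\sum_{\ell=0}^L\sum_{j=0}^{L'}\sum_c\frac{B_{\ell jc}}{\pi_{\ell j}}\mathbf 1_cD_{\ell j},\qquad \hat\mu_{\rm II}:=\hat J_\#\mathbb Q .
$$

Computing $D_{\ell j}$ on one cell takes $\mathcal O(N_\ell)$ evaluations, so the expected cost is $\mathcal O(n\log^2n)$.

In both cases we report the signed measure $f\mapsto\hat\mu(\Pi f)$. Here $\Pi$ truncates the wavelet expansion of $f$ at a scale $\rho_0\asymp n^{-A/\alpha}$; see Appendix A.

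## 4. Theoretical Results

**Theorem 1.** *Let $a,b\ge0$, $\alpha>0$ and $m\ge1$. Define $r$ as follows.*

*(i) If $mb\le1$, then*

$$
r=\min\Big\{(\alpha\wedge1)A,\ \ b+\frac12,\ \ \alpha b+\frac{1-mb}2,\ \ \frac{\alpha A}{mA+1-mb}\Big\}.
$$

*(ii) If $mb>1$ and $\alpha\le1$, then $r=\alpha\min\{A,b\}$.*

*(iii) If $mb>1$, $\alpha>1$ and $b>1/2$, then*

$$
r=\min\Big\{A,\ \ b+\frac12,\ \ \alpha b,\ \ b+\frac12+\frac{2(\alpha-1)-(m\wedge d)}{2d}\Big\}.
$$

*In each case there is a constant $C$ such that, for all $n\ge2$,*

$$
n^{-r}(\log n)^{-C}\lesssim e_n\lesssim n^{-r}(\log n)^{C}.
$$

*The lower bound holds without the logarithm unless $mb=1$. The upper bound is attained non-adaptively, by $\hat\mu_{\rm I}$ in cases (i) and (ii) and by $\hat\mu_{\rm II}$ in case (iii).*

The three cases cover every $\alpha$ and $m$ when $b>1/2$, which includes the whole range of NKQ. They cover every $b\ge0$ when $m\le2$. For integer smoothness, the hard integrands have bounded mixed derivatives, so they also meet the smoothness assumptions of Chen et al. (2025).

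**Corollary 1.** *Let $m=\alpha=1$, $b<1$ and $|a-b|<1/2$. Then $e_n\asymp n^{-A/(A+1-b)}$. Equivalently, expected $W_1$ error $\Delta$ costs exactly order $\Delta^{-1-(1-b)/A}$ evaluations.*

The exponent has a simple explanation. When $s<d$, a construction in the style of Whitney (1935) gives a smooth $J$ with about $1/\Delta$ plateaus whose heights are $\Delta$ apart. A Lipschitz $f$ can test each plateau separately, so errors on different plateaus do not average out. On each plateau, $g$ can hide an independent inner integrand of norm $\Delta^b$. Locating one height therefore takes $N$ evaluations, where $\Delta^bN^{-A}\asymp\Delta$. The total cost is $N/\Delta$.

| Method or subproblem | Guarantee | Cost |
|---|---|---|
| NKQ | one smooth $f$ | $\Delta^{-3}$ |
| MLMC | one Lipschitz $f$ | $\Delta^{-2}$ |
| Law of the surrogate $Z_{-1}$ | all Lipschitz $f$ | $\Delta^{-3/2}$ |
| **Corollary 1 (optimal)** | **all Lipschitz $f$** | $\Delta^{-9/7}$ |
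| Outer stage alone ($J$ evaluated exactly) | all Lipschitz $f$ | $\Delta^{-6/5}$ |
| Inner stage alone ($g$ independent of $\theta$) | all Lipschitz $f$ | $\Delta^{-6/7}$ |

*Table 1: Cost bounds, up to logarithms, for $m=1$, $s_{\mathcal X}=s_\Theta=2$ and $d_{\mathcal X}=d_\Theta=3$.*

**Remark 4.1 (The role of uniformity).** For one Lipschitz $f$, summing the standard deviations of the levels in Appendix C shows that $\hat\mu_{\rm I}(f)$ has error $\tilde{\mathcal O}(n^{-\min\{A,\,b+1/2\}})$. This is the slower of two ordinary integration rates. On $\mathcal G$, the two-stage obstruction therefore comes from the supremum over $f$. For $m=1$, Theorem 1 shows that the supremum costs at most logarithms once $\alpha\ge3/2$.

We next consider the *black-box model*, in which nested Monte Carlo and MLMC operate. Scenarios $\theta_1,\theta_2,\dots$ are i.i.d. and unobserved. At each step the algorithm picks an index $t$, using all past outputs, and receives a fresh draw of $Y=g(X,\theta_t)$ with $X\sim\mathbb P_{\theta_t}$. The distributions are arbitrary, subject to $|J|\le1$ and $\mathbb E[|Y-J|^2\mid\theta]\le m$.

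For $\beta>0$ we also require $\mu$ to have a density of $C^\beta(\mathbb R^m)$ norm at most a sufficiently large constant. For $\beta=0$ we require nothing of $\mu$. Let $e_n^{\rm bb}$ be the minimax error with at most $n$ draws on average. We also allow $\alpha=0$, with $d_0$ the total variation norm.

**Theorem 2.** *Let $\alpha,\beta\ge0$ with $\alpha+\beta>0$, and put*

$$
r=\min\Big\{\frac12,\ \frac{\alpha+\beta}{2\beta+m+2}\Big\}.
$$

*Then $n^{-r}\lesssim e_n^{\rm bb}\lesssim n^{-r}(\log n)^C$. The lower bound holds even if $Y-J$ is known to be standard Gaussian. If $m=\alpha=1$ and $\beta=0$, then $e_n^{\rm bb}\asymp n^{-1/3}$.*

**Remark 4.2 (Nesting adds two dimensions).** With exact samples from $\mu$, the minimax exponent has $2\beta+m$ in the denominator (Liang, 2021). Nesting replaces $m$ by $m+2$, however the inner samples are allocated. For $m=1$, Theorem 2 bounds the mean integrated squared error of any density estimator below by order $n^{-2\beta/(2\beta+3)}$. At $\beta=2$ and $\beta=4$, these are the exponents $4/7$ and $8/11$ of the estimators of Steckley et al. (2016).

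**Remark 4.3 (One loss probability versus all of them).** For one threshold, Giles and Haji-Ali (2019) use adaptive inner sampling to reduce the cost of MLMC from $\Delta^{-5/2}$ to $\tilde{\mathcal O}(\Delta^{-2})$. On $[-1,1]$, $W_1$ is at most twice the uniform distance between distribution functions. Theorem 2 therefore shows that the whole distribution function costs at least order $\Delta^{-5/2}$ over laws with a Lipschitz density, even with adaptive sampling.

## 5. Conclusion

We have determined the cost of computing all nested expectations in a Hölder ball, both for Sobolev integrands and for black-box simulators. The two stages interact in the lower bounds. In every case covered, adaptive choice of the evaluation points gains at most logarithmic factors.

Three questions remain. Theorem 1 does not cover $1/m<b\le1/2$ with $\alpha>1$, a range that requires $m\ge3$ and lies outside the kernel setting. The logarithmic factors are settled only in Corollary 1 and the last statement of Theorem 2. Finally, we have counted evaluations only, and have not studied arithmetic cost or numerical performance.

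# Supplementary Material

## Appendix A: Existing Results and Auxiliary Lemmas

We use three groups of standard facts.

**(F1) Wavelets** (Meyer, 1992). There is an orthogonal basis of compactly supported wavelets on $\mathbb R^m$ with any prescribed finite smoothness and number of vanishing moments. At scale $\rho\in\{1,\frac12,\frac14,\dots\}$, we normalise them as $\psi=\psi^e(\cdot/\rho-k)$, and include the scaling functions at $\rho=1$. Each is supported in a cube $S_\psi$ of side $\asymp\rho$, and at each scale these cubes have bounded overlap. If $\|f\|_{C^\alpha}\le1$ with $\alpha>0$, then $f=\sum c_\psi\psi$ uniformly, with $|c_\psi|\lesssim\rho^\alpha$.

**(F2) Local approximation** (Birman and Solomjak, 1967). Let $s>d/2$ and $\|J\|_{W_2^s}\lesssim1$. For the dyadic cubes $C\subseteq\Theta$ there are polynomials $P_C$ of degree less than $\lceil s\rceil$ with

$$
\sum_{C\text{ of side }\tau}\|J-P_C\|_{L_\infty(C)}^2\lesssim\tau^{2s-d}.\tag{A.1}
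$$

Moreover, with $s'=s\wedge1$, there is $p>d/s'$ such that

$$
\sum_{C\text{ of side }\tau}(\operatorname{osc}_CJ)^p\lesssim\tau^{ps'-d}.\tag{A.2}
$$

For $d=1$ this is (A.1) at smoothness $s'$, with $p=2$. For $d\ge2$ it follows from Morrey's inequality and the embedding $W_2^s\subset W_p^1$, valid for $p$ slightly above $d$.

**(F3) Semialgebraic families** (van den Dries, 1998, Ch. 6; Yomdin and Comte, 2004, Ch. 5). A point can be chosen from each non-empty member of a semialgebraic family, semialgebraically in the parameters. If all members lie in a fixed ball and have dimension at most $m$, their $m$-dimensional Hausdorff measures are uniformly bounded.

**Lemma 1.** *For $g\in\mathcal G$ and $\ell,j\ge-1$,*

$$
\mathbb E\|(\mathrm{Id}-V_j)(J-J_\ell)\|_{L_2}^2\lesssim2^{-2\ell A}2^{-2js}.
$$

*Proof.* On the reference cube, the Lagrange polynomials are uniformly bounded and each node has a bounded density. Hence $\mathbb E\|V_ju\|_{L_2(c)}^2\lesssim\|u\|_{L_2(c)}^2$ on every cell $c$. Polynomial reproduction and the Bramble–Hilbert lemma give $\mathbb E\|u-V_ju\|_{L_2}^2\lesssim2^{-2j\nu}\|u\|_{W_2^\nu}^2$. By interpolation, $\mathrm{Id}-V_j$ has norm $\lesssim2^{-js}$ from $W_2^s(\Theta)$ to $L_2(\Omega_2\times\Theta)$, where $\Omega_2$ carries the shift.

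The same argument applies to $U_\ell$. The Stage I rule applied to $u$ has mean squared error at most $N_\ell^{-1}\mathbb E\|u-U_\ell u\|_{L_2}^2$. Its error operator therefore has norm $\lesssim2^{-\ell A}$ from $W_2^{s_{\mathcal X}}(\mathcal X)$ to $L_2(\Omega_1)$, where $\Omega_1$ carries the Stage I randomness. Both operator bounds are trivial at index $-1$.

The norm of a tensor product of Hilbert space operators is the product of their norms. This tensor product sends $g$ to $(\mathrm{Id}-V_j)(J-J_\ell)$. Indeed, the two maps agree on product functions, and both are continuous on $L_2$ because all nodes have bounded densities. ∎

Let $\Psi_\rho$ be the set of wavelets of scale $\rho$ for which $S_\psi$ meets the unit ball, so that $\#\Psi_\rho\lesssim\rho^{-m}$. Define $\Pi f=\sum_{\rho\ge\rho_0}\sum_{\psi\in\Psi_\rho}c_\psi\psi$. Bounded overlap gives, with $y=|z'-z|/\rho$,

$$
\sum_{\psi\in\Psi_\rho}|\psi(z')-\psi(z)|\lesssim1\wedge y,\qquad
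\sum_{\psi\in\Psi_\rho}|\psi(z')-\psi(z)-\nabla\psi(z)\cdot(z'-z)|\lesssim y\wedge y^2.\tag{A.3}
$$

**Lemma 2.** *If $\mu$ is a probability measure on the unit ball, then*

$$
d_\alpha(\hat\mu\circ\Pi,\mu)\lesssim\rho_0^\alpha+\sum_{\rho\ge\rho_0}\mathcal E_\rho,\qquad \mathcal E_\rho:=\rho^\alpha\sum_{\psi\in\Psi_\rho}|\hat\mu(\psi)-\mu(\psi)|.
$$

*If $\mu$ has a density bounded in $C^\beta(\mathbb R^m)$ with $\beta>0$, then $\rho_0^\alpha$ can be replaced by $\rho_0^{\alpha+\beta}$, and $\alpha=0$ is allowed.*

*Proof.* Expanding $f$, or the density when $\alpha=0$, gives $\mu(f)=\sum_\rho\sum_{\Psi_\rho}c_\psi\mu(\psi)$ with $|c_\psi|\lesssim\rho^\alpha$. It remains to bound the omitted scales. We always have $\sum_{\Psi_\rho}|\mu(\psi)|\lesssim1$. For a $C^\beta$ density, (F1) improves this to $\rho^\beta$. Now sum over $\rho<\rho_0$. ∎

## Appendix B: The Lower Bound in Theorem 1

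For $\rho\le1$, a *$(T,K,\rho)$-layout* consists of:

1. a smooth $w:\Theta\to\mathbb R^m$ such that $2w\in\mathcal G$, viewed as a function of $(x,\theta)$;
2. $T$ congruent cubes in $\Theta$ with disjoint interiors and volume $\asymp1/T$, divided into groups of size $\lesssim T/K$;
3. a point $z_\kappa$ for each group $\kappa$, with mutual distances at least $\rho$, such that $|w-z_\kappa|\le\rho/8$ on the cubes of that group.

Write

$$
\sigma_n(T):=(n/T)^{-A}T^{-b}.
$$

The proof has three steps. We turn a layout into a lower bound, construct layouts, and then choose their parameters. The random-sign bumps in the first step follow Bakhvalov (1959) and Heinrich and Sindambiwe (1999).

***Step One.*** We show that a layout with $T\lesssim n$ implies

$$
e_n\gtrsim\rho^{\alpha-1}\min\{\rho,\sigma_n(T)\}\sqrt{K/T}.\tag{B.1}
$$

*The prior.* Let $N\asymp n/T$ be the least $d_{\mathcal X}$-th power of an integer with $NT\ge8n$. Divide $\mathcal X$ into $N$ equal cubes, and place inside cube $i$ a rescaled smooth bump $\chi_i$ with integral $1/N$. Place inside layout cube $t$ a rescaled smooth bump $\phi_t$, with $0\le\phi_t\le1$ and $\int\phi_t\,d\mathbb Q\gtrsim1/T$.

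Put $\sigma=c\min\{\rho,N^{-A}T^{-b}\}$ for a small constant $c\le1/160$. For independent uniform signs $\epsilon_{ti}$ and the first basis vector $\mathbf e_1$, let

$$
g(x,\theta)=w(\theta)+\sigma\sqrt N\,\mathbf e_1\sum_{t,i}\epsilon_{ti}\chi_i(x)\phi_t(\theta).
$$

A derivative of the double sum, of order $k$ in $x$ and $k'$ in $\theta$, is $\mathcal O(N^{k/d_{\mathcal X}}T^{k'/d})$. Hence its $\mathcal H$ norm is $\mathcal O(N^aT^b)$. For fractional orders, apply Plancherel's theorem and, in each variable, the inequality

$$
(1+|\xi|^2)^s\le\lambda^{2s}(1+|\xi|^2/\lambda^2)^{\nu}\qquad(\lambda\ge1,\ 0\le s\le\nu).
$$

Since $\sigma\sqrt N\le cN^{-a}T^{-b}$, we have $g\in\mathcal G$ for small $c$. Its conditional expectation is

$$
J=w+\sigma\mathbf e_1\sum_tS_t\phi_t,\qquad S_t=N^{-1/2}\sum_i\epsilon_{ti}.
$$

*The test functions.* Fix a smooth $F$ supported in $\{|z|<1/2\}$ with $F(z)=z_1$ for $|z|\le1/4$. Set $f_\kappa(z)=\rho^\alpha F((z-z_\kappa)/\rho)$. The supports are disjoint, so every signed sum $\sum_\kappa\pm f_\kappa$ has bounded $C^\alpha$ norm. Therefore

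$$
d_\alpha(\hat\mu,\mu)\gtrsim\sum_\kappa|\hat\mu(f_\kappa)-\mu(f_\kappa)|.\tag{B.2}
$$

*What the algorithm learns.* Each evaluation involves at most one sign, which we reveal. Let $\mathcal D$ consist of the algorithm's random seed and all revealed signs. Given $\mathcal D$, the other signs remain independent and uniform.

Call cube $t$ *open* if at most $N/2$ of its signs are revealed and $|\mathbb E[S_t\mid\mathcal D]|\le10$. In expectation, at most $2n/N\le T/4$ cubes fail the first condition. Since $\mathbb ES_t^2=1$, at most $T/100$ fail the second in expectation. If $n_\kappa$ counts the open cubes in group $\kappa$, then

$$
\mathbb E\sum_\kappa n_\kappa\ge T/2.\tag{B.3}
$$

*The remaining uncertainty.* Fix $\kappa$ and condition on $\mathcal D$. Up to a constant, $\mu(f_\kappa)=\sum_tY_t$, where $Y_t$ is the $\mathbb Q$-integral of $f_\kappa(J)$ over cube $t$. The $Y_t$ are independent. Let primes denote an independent copy of the unrevealed signs.

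Take an open cube $t$ in group $\kappa$. The unrevealed part $R$ of $S_t$ has variance $v\in[1/2,1]$. On the event $G=\{|R|,|R'|\le10\}$, both copies of $J$ stay within $\rho/8+20\sigma\le\rho/4$ of $z_\kappa$ on this cube. Thus, on $G$,

$$
Y_t-Y_t'=\rho^{\alpha-1}\sigma(R-R')\int\phi_t\,d\mathbb Q.
$$

Khintchine's inequality, with its sharp constant $1/\sqrt2$, gives $\mathbb E|R-R'|\ge\sqrt v$. The complement of $G$ has probability at most $1/50$, so by Cauchy–Schwarz it contributes at most $\sqrt v/5$. Hence $\mathbb E|Y_t-Y_t'|\gtrsim\rho^{\alpha-1}\sigma/T$.

The differences $Y_t-Y_t'$ are independent and symmetric, and $\hat\mu$ is determined by $\mathcal D$. Khintchine's and Jensen's inequalities give, still conditionally on $\mathcal D$,

$$
\mathbb E|\hat\mu(f_\kappa)-\mu(f_\kappa)|\ge\frac12\mathbb E\Big|\sum_t(Y_t-Y_t')\Big|\gtrsim\Big(\sum_t\big(\mathbb E|Y_t-Y_t'|\big)^2\Big)^{1/2}\gtrsim\frac{\rho^{\alpha-1}\sigma}{T}\sqrt{n_\kappa}.
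$$

Since $n_\kappa\lesssim T/K$, we have $\sqrt{n_\kappa}\gtrsim n_\kappa\sqrt{K/T}$. Summing over $\kappa$ and using (B.2) and (B.3) proves (B.1).

***Step Two.*** We construct two kinds of layout.

*Ramps.* Let $m'=m\wedge d$ and $w(\theta)=c(\theta_1,\dots,\theta_{m'},0,\dots,0)$ for a small constant $c$. At the centre of each cell of a grid of mesh $h$, put a cube of side $h/(8\sqrt d)$. Group the cubes by the first $m'$ coordinates of their centres. This is a layout with

$$
T=h^{-d},\qquad K=T^{m'/d},\qquad\rho=cT^{-1/d}.
$$

*Plateaus.* We show that, for any $1\le K\le T$ prescribed up to constant factors, a layout exists whenever

$$
\rho\le cK^{-\max\{b,1/m\}}.\tag{B.4}
$$

When $mb=1$, the right-hand side must be divided by $(\log 2K)^{2s+1}$.

Take $K=2^{mdk}$. Generation $j$ consists of the grid cubes of side $2^{-mj}$. Each cube has $2^{md}$ children, which we label bijectively by vectors $v(C)\in\{0,\dots,2^d-1\}^m$. For $1\le j\le k$, let

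$$
\eta_j=\frac1{16d\,(1+|j-j_*|)^2},
$$

where $j_*=k$ if $ms>d$ and $j_*=1$ otherwise. Then $\sum_j\eta_j\le1/(8d)$.

The *core* of a cube $C$ in generation $j$ consists of its points at distance at least $\eta_j2^{-mj}$ from $\partial C$. Choose a smooth cutoff $\chi_C$, supported inside $C$ and equal to one on the core. Its derivatives of order $i$ can be taken to be $\mathcal O((2^{mj}/\eta_j)^i)$. Define

$$
w=\rho\sum_{j=1}^k2^{d(k-j)}\sum_{C\text{ in generation }j}v(C)\chi_C .
$$

The norm estimate of Step One, applied to each generation, gives

$$
\|w\|_{W_2^s}+\|w\|_\infty\lesssim\rho\,2^{dk}\sum_{j=1}^k2^{(ms-d)j}\eta_j^{-s}.
$$

The sum is $\mathcal O(1)$ if $ms<d$, is $\mathcal O(2^{(ms-d)k})$ if $ms>d$, and is $\mathcal O(k^{2s+1})$ if $ms=d$. So (B.4) ensures $2w\in\mathcal G$.

Now take a grid of mesh $h=2^{-mk}/M$, for an integer $M\ge16d$. Keep the cells that lie in a core in every generation. The discarded volume is at most

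$$
\sum_{j=1}^k2d(\eta_j+2^{mj}h)\le\frac14+\frac{4d}M\le\frac12.
$$

Thus $T\asymp KM^d$ cells remain. Group them by their ancestor in generation $k$, so that each group has at most $M^d$ cells. On a group, $w/\rho$ is the constant integer vector whose base-$2^d$ digits are the labels of the ancestors. Different groups have different vectors, so their values of $w$ are at least $\rho$ apart.

***Step Three.*** Insert the following parameters, up to constant factors, into (B.1). In the fifth row, $mb\le1$ and $u_*:=A/(mA+1-mb)$. Then $mu_*\le1$ and $\sigma_n(n^{mu_*})=n^{-u_*}$.

| Layout | $T$ | $K$ | $\rho$ | Exponent of $1/n$ |
|---|---|---|---|---|
| plateau | $1$ | $1$ | $1$ | $A$ |
| plateau | $1$ | $1$ | $n^{-A}$ | $\alpha A$ |
| plateau | $n$ | $1$ | $1$ | $b+\frac12$ |
| plateau | $n$ | $n^{1\wedge mb}$ | $n^{-b}$ | $\alpha b+\frac12(1-mb)_+$ |
| plateau, $mb\le1$ | $n^{mu_*}$ | $n^{mu_*}$ | $n^{-u_*}$ | $\alpha u_*$ |
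| ramp, $s\ge1$ | $n$ | $n^{m'/d}$ | $n^{-1/d}$ | $b+\frac12+\frac{2(\alpha-1)-m'}{2d}$ |

If $s<1$ in case (iii), then $d=1$. The last exponent is then $b+\alpha-1\ge\alpha b$, so it does not affect the minimum. Every other term in Theorem 1 appears in the table. This proves the lower bound. ∎

## Appendix C: Upper Bounds in Cases (i) and (ii), and Corollary 1

In every case $r\le A$, so $\rho_0^\alpha\lesssim n^{-r}$. There are $\mathcal O(\log n)$ scales in Lemma 2. It therefore suffices to show $\mathbb E\mathcal E_\rho=\tilde{\mathcal O}(n^{-r})$ uniformly in $\rho$. Rescaling $n$ to meet the budget changes only logarithms.

**Error of one level.** We have $Z_\ell-Z_{\ell-1}=(\mathrm{Id}-V_{j(\ell)})(J_\ell-J_{\ell-1})$. Lemma 1 gives

$$
\mathbb E\|Z_\ell-Z_{\ell-1}\|_{L_2(\mathbb Q)}^2\lesssim\sigma_\ell^2,\qquad\sigma_\ell:=N_\ell^{-A}M_\ell^{-b}.
$$

For $\theta\sim\mathbb Q$, let $Y_\psi=\psi(Z_\ell(\theta))-\psi(Z_{\ell-1}(\theta))$. By (A.3),

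$$
\mathbb E\Big(\sum_{\psi\in\Psi_\rho}|Y_\psi|\Big)^2\lesssim(1\wedge\sigma_\ell/\rho)^2.
$$

Conditionally on the functions $Z_\ell$ and $Z_{\ell-1}$, level $\ell$ estimates the mean of $Y_\psi$ from $M_\ell$ independent copies. Call the error $\varepsilon_\psi$. The triangle inequality and Cauchy–Schwarz give, respectively,

$$
\mathbb E\sum_\psi|\varepsilon_\psi|\le2\,\mathbb E\sum_\psi|Y_\psi|,\qquad
\mathbb E\sum_\psi|\varepsilon_\psi|\le\Big(\frac{\#\Psi_\rho}{M_\ell}\,\mathbb E\sum_\psi Y_\psi^2\Big)^{1/2}.
$$

Hence level $\ell$ contributes to $\mathbb E\mathcal E_\rho$ at most a constant times

$$
\rho^{\alpha-1}\min\{\rho,\sigma_\ell\}\min\{1,(\rho^mM_\ell)^{-1/2}\}.\tag{C.1}
$$

The levels telescope to the law of $J_L$. By (A.3) and Lemma 1, replacing $J_L$ by $J$ contributes $\lesssim\rho^{\alpha-1}\min\{\rho,n^{-A}\}$. This is of the order of (C.1) at $\ell=L$.

**Case (ii).** Since $\alpha\le1$, (C.1) is at most $\sigma_\ell^\alpha\lesssim n^{-\alpha\min\{A,b\}}$.

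**Case (i).** Write $\rho=n^{-u}$, $M_\ell=n^t$ and $v(t)=A(1-t)+bt$. Then (C.1) is of order $n^{-\Phi(u,t)}$, where

$$
\Phi(u,t)=(\alpha-1)u+\max\{u,v(t)\}+\tfrac12(t-mu)_+,\qquad u\ge0,\quad 0\le t\le1.
$$

This function is affine on each region cut out by the lines $u=v(t)$ and $u=t/m$, and it tends to infinity with $u$. Its minimum is therefore attained at one of the vertices

$$
(0,0),\quad(A,0),\quad(0,1),\quad(b,1),\quad(1/m,1),\quad(u_*,mu_*).
$$

The corresponding values are $A$, $\alpha A$, $b+\frac12$, $\alpha b+\frac{1-mb}2$, $\alpha/m$ and $\alpha u_*$. Since $u_*\le1/m$, their minimum is $r$. ∎

**Proof of Corollary 1.** The lower bound is the fifth row of the table in Appendix B. For the upper bound, note that the hypothesis $|a-b|<1/2$ says $b<A<1+b$.

Let $\ell_*=\lfloor(1-u_*)\log_2n\rfloor$. In the definitions of $j(\ell)$ and $M_\ell$, replace $n$ by $n_\ell=n2^{-\epsilon|\ell-\ell_*|}$ for a small $\epsilon\in(0,1)$. Let $L$ be the last level with $N_L\le n_L$. The total cost is now $\mathcal O(n)$. Clip the values of every $Z_\ell$ to $[-1,1]$, and omit $\Pi$.

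For signed measures of equal mass on $[-1,1]$, $d_1$ is at most the $L_1$ distance between their distribution functions. Put $Y_z=\mathbf 1\{Z_\ell\le z\}-\mathbf 1\{Z_{\ell-1}\le z\}$. Then

$$
\int_{-1}^1\mathbb E|Y_z|\,dz=\int_{-1}^1\mathbb EY_z^2\,dz\lesssim\sigma_\ell .
$$

The two inequalities used for (C.1) bound the error of level $\ell$ by a constant times $\min\{\sigma_\ell,\sqrt{\sigma_\ell/M_\ell}\}$. At $\ell_*$, both entries are of order $n^{-u_*}$. Moreover,

$$
\sigma_\ell\asymp N_\ell^{-(A-b)}n_\ell^{-b},\qquad\sigma_\ell/M_\ell\asymp N_\ell^{1+b-A}n_\ell^{-1-b}.
$$

For small $\epsilon$, the first quantity decays geometrically as $\ell$ rises above $\ell_*$. The second decays geometrically as $\ell$ falls below $\ell_*$. The final bias is $\lesssim N_L^{-A}\asymp\sigma_L$. The total error is therefore $\mathcal O(n^{-u_*})$. ∎

## Appendix D: The Upper Bound in Case (iii)

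The error of $\hat\mu_{\rm II}$ depends on how well $J$ can separate the cells of a grid. For a dyadic mesh $h$, define

$$
\Lambda(h,\rho):=\sum_{\psi\in\Psi_\rho}\ \max_{c\text{ of side }h}\operatorname{vol}\big(c\cap J^{-1}(S_\psi)\big).
$$

We bound this quantity first for perturbed polynomials and then for Sobolev maps. The selection argument in Lemma 3 comes from the quantitative Sard theory of Yomdin (see Yomdin and Comte, 2004).

**Lemma 3.** *Let $P:[0,1]^d\to\mathbb R^m$ be a polynomial of degree at most $k$, and let $W$ be continuous with $|W-P|\le1$. Let $\mathcal C$ be a finite family of subcubes of side $h\le1$, on each of which $\operatorname{osc}(W-P)\lesssim h$. Let $\mathcal S$ be a family of cubes in $\mathbb R^m$ of side $\asymp h$ with bounded overlap. Then*

$$
\sum_{S\in\mathcal S}\max_{c\in\mathcal C}\operatorname{vol}\big(c\cap W^{-1}(S)\big)\lesssim h^{d-m},
$$

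*uniformly in the coefficients of $P$.*

*Proof.* Fix a constant $R\ge1+\sup_S\operatorname{diam}S$. Define

$$
\mathcal J(\theta)=\det\big(\mathrm{Id}+DP(\theta)DP(\theta)^\top\big)^{1/2},\qquad
\mathcal J_*(y)=\min\{\mathcal J(\theta):\theta\in[0,1]^d,\ |P(\theta)-y|\le R\},
$$

with $\min\emptyset=\infty$.

Let $E=c\cap W^{-1}(S)$. Then $P(E)$ has diameter $\lesssim h$. By Cauchy–Binet, $\mathcal J$ is at most one plus the sum of the absolute values of all minors of $DP$. Consider an $i\times i$ minor and fix the other $d-i$ variables. By Bézout's theorem, the corresponding map $\mathbb R^i\to\mathbb R^i$ has at most $k^i$ non-degenerate preimages of any point. The area formula and Fubini's theorem bound the integral of the absolute minor over $E$ by $\mathcal O(h^i\cdot h^{d-i})$. Thus $\int_E\mathcal J\lesssim h^d$.

For every $y\in S$, we have $|P-y|\le R$ on $E$, so $\operatorname{vol}(E)\lesssim h^d/\mathcal J_*(y)$. Averaging over $y\in S$ and summing over $S$ bounds the sum in the lemma by a constant times

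$$
h^{d-m}\int_{\mathbb R^m}\frac{dy}{\mathcal J_*(y)}.
$$

To bound the integral, use (F3) to choose a minimiser $\vartheta(y)$, semialgebraically in $y$ and in the coefficients of $P$. The set

$$
\Gamma=\big\{\big(\vartheta(y),\,y-P(\vartheta(y))\big):\mathcal J_*(y)<\infty\big\}
$$

has dimension at most $m$ and lies in a fixed ball. As $P$ varies, these sets form one semialgebraic family. Their $m$-dimensional measures are therefore uniformly bounded.

The map $(\theta,u)\mapsto P(\theta)+u$ is a bijection from $\Gamma$ onto $\{\mathcal J_*<\infty\}$. Its derivative is the matrix $[DP\ \ \mathrm{Id}]$, so its Jacobian along any $m$-plane is at most $\mathcal J(\theta)$. By the area formula, $\int dy/\mathcal J_*(y)$ is at most the $m$-dimensional measure of $\Gamma$. ∎

**Proposition 1.** *In case (iii), let*

$$
\omega=\min\Big\{\frac12,\ (\alpha-1)b,\ \frac12+\frac{2(\alpha-1)-(m\wedge d)}{2d}\Big\}.
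$$

*Then $\rho^{\alpha-1}\Lambda(h,\rho)^{1/2}\lesssim h^{d\omega}$ for all $g\in\mathcal G$ and all dyadic $h,\rho\le1$.*

*Proof.* We have $\|J\|_{W_2^s}\lesssim1$. Bounded overlap always gives $\Lambda\lesssim1$.

*Suppose $m\ge d$.* Start from dyadic cubes of side $\asymp\rho^{1/s'}$, and repeatedly split any cube on which $J$ oscillates by more than $\rho$. By (A.2), at most $\mathcal O(\rho^{-p}\tau^{ps'-d})$ cubes of side $\tau$ are split. Summing over $\tau$ shows that the final partition has $\mathcal O(\rho^{-d/s'})$ cubes.

Hence $J(\Theta)$ meets $\mathcal O(\rho^{-d/s'})$ of the sets $S_\psi$, and $\Lambda\lesssim1\wedge h^d\rho^{-d/s'}$. The resulting bound on $\rho^{\alpha-1}\Lambda^{1/2}$ is largest at $\rho=1$ or $\rho=h^{s'}$. Its values there are $h^{d/2}$ and $h^{(\alpha-1)s'}$, and both are at most $h^{d\omega}$.

*Suppose $m<d$.* Then $d\ge2$ and $s>1$. Also $2s-2+m-d>0$. This follows from $s>d/2$ when $m\ge2$, and from $s>d$ when $m=1$. Fix $\epsilon>0$ with $2\epsilon<2s-2+m-d$.

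For $\rho\le h^s$ we use $\Lambda\lesssim1$. For $\rho\ge h$ we use $\Lambda\le h^d\,\#\Psi_\rho\lesssim h^d\rho^{-m}$. For $h^s\le\rho\le h$, put $\gamma=\rho/h$ and choose a dyadic $\lambda\in[h,1]$ with $\lambda^{s-1}\asymp\gamma$. We claim that

$$
\Lambda(h,\rho)\lesssim(h/\lambda)^{d-m}.\tag{D.1}
$$

Call a dyadic cube $C$ of side $\tau\in[h,\lambda]$ *rough* if

$$
\|J-P_C\|_{L_\infty(C)}>\gamma\tau(\tau/\lambda)^\epsilon.
$$

By (A.1), there are $\mathcal O(\tau^{-d}(\tau/\lambda)^{2s-2-2\epsilon})$ rough cubes of side $\tau$. Consequently,

$$
\sum_{C\text{ rough}}\operatorname{side}(C)^m\lesssim\lambda^{m-d}\sum_{\tau\le\lambda}(\tau/\lambda)^{2s-2+m-d-2\epsilon}\lesssim\lambda^{m-d}.\tag{D.2}
$$

Assign each non-rough cell $c$ of side $h$ to its *top*. This is the largest dyadic cube $C\supseteq c$ of side at most $\lambda$ such that no cube in the chain from $c$ to $C$ is rough. A top either has side $\lambda$ or has a rough parent. So the bound (D.2) also holds for the sum over tops.

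Fix a top $C$ of side $\tau$ and a cell $c$ assigned to it. Consider consecutive cubes in the chain, the smaller having side $\tau'$. Their polynomials differ by $\mathcal O(\gamma\tau'(\tau'/\lambda)^\epsilon)$ on the smaller cube. By Markov's inequality for polynomials, their gradients differ there by $\mathcal O(\gamma(\tau'/\lambda)^\epsilon)$. Summing along the chain gives $|\nabla(P_c-P_C)|\lesssim\gamma$ on $c$. Therefore

$$
\operatorname{osc}_c(J-P_C)\lesssim\gamma h,\qquad\|J-P_C\|_{L_\infty(C)}\le\gamma\tau .
$$

Rescale $C$ to the unit cube and divide function values by $\gamma\tau$. The cells and the sets $S_\psi$ then both have side $\asymp h/\tau$, and Lemma 3 applies. The cells assigned to $C$ thus contribute to $\Lambda$ at most a constant times

$$
\tau^d(h/\tau)^{d-m}=h^{d-m}\tau^m.
$$

Each rough cell of side $h$ contributes $\lesssim h^d=h^{d-m}h^m$. Summing and using (D.2) proves (D.1).

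On each of the three ranges of $\rho$, our bound on $\rho^{\alpha-1}\Lambda^{1/2}$ is a power function of $\rho$. Its maximum is therefore attained at $\rho=1$, $h$ or $h^s$. The values there are $h^{d/2}$, $h^{\alpha-1+(d-m)/2}$ and $h^{s(\alpha-1)}$. Each is at most $h^{d\omega}$. ∎

**Proof of the upper bound.** Note that $r=\min\{A,b+\omega\}$ and $\omega>0$. Write $\hat J-J=\xi+\zeta$, where

$$
\xi=\sum_{\ell,j,c}\Big(\frac{B_{\ell jc}}{\pi_{\ell j}}-1\Big)\mathbf 1_cD_{\ell j},\qquad\zeta=V_{L'}J_L-J .
$$

Lemma 1 gives $\mathbb E\|D_{\ell j}\|_{L_2}^2\lesssim N_\ell^{-2A}T_j^{-2b}$ and $\mathbb E\|\zeta\|_{L_2}^2\lesssim n^{-2A}$. Only pairs with $N_\ell T_j>n$ contribute to $\xi$. Since $b>1/2$,

$$
\mathbb E\|\xi\|_{L_2}^2\lesssim\sum_{N_\ell T_j>n}n^{-1}N_\ell^{-2a}T_j^{1-2b}=\tilde{\mathcal O}\big(n^{-2\min\{A,b\}}\big).
$$

Expand $\psi(\hat J)-\psi(J)$ as $\nabla\psi(J)\cdot(\xi+\zeta)$ plus a remainder. We bound the three resulting contributions to $\mathbb E\mathcal E_\rho$.

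*The remainder.* By (A.3) and $y\wedge y^2\le y^{\alpha\wedge2}$, it contributes at most a constant times

$$
\mathbb E\int|\hat J-J|^{\alpha\wedge2}\,d\mathbb Q=\tilde{\mathcal O}\big(n^{-(\alpha\wedge2)\min\{A,b\}}\big).
$$

This is $\tilde{\mathcal O}(n^{-r})$, because $A\ge r$, $\alpha b\ge r$ and $2b>b+\frac12\ge r$.

*The term in $\zeta$.* It contributes $\lesssim\rho^{\alpha-1}\mathbb E\|\zeta\|_{L_2}\lesssim n^{-A}$.

*The term in $\xi$.* Fix $(\ell,j)$ with $N_\ell T_j>n$, and condition on $D=D_{\ell j}$. Let $E_\psi=J^{-1}(S_\psi)$ and $v_\psi=\max_c\operatorname{vol}(c\cap E_\psi)$, where $c$ ranges over cells of side $2^{-j}$. Independence of the Bernoulli variables, followed by Cauchy–Schwarz on each cell, gives

$$
\mathbb E\Big|\sum_c\Big(\frac{B_{\ell jc}}{\pi_{\ell j}}-1\Big)\int_c\nabla\psi(J)\cdot D\,d\mathbb Q\Big|
\lesssim\frac1{\rho\sqrt{\pi_{\ell j}}}\Big(v_\psi\int_{E_\psi}|D|^2\Big)^{1/2}.
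$$

Sum over $\psi$ using Cauchy–Schwarz and bounded overlap, and multiply by $\rho^\alpha$. By Proposition 1, this pair contributes at most a constant times

$$
\pi_{\ell j}^{-1/2}\rho^{\alpha-1}\Lambda(2^{-j},\rho)^{1/2}\,\mathbb E\|D\|_{L_2}
\lesssim n^{-1/2}N_\ell^{-a}T_j^{-(b+\omega-1/2)}\le n^{-r}.
$$

The last step uses $N_\ell T_j>n$, $a\ge0$ and $b+\omega>1/2$. There are $\mathcal O(\log^2n)$ pairs, so Lemma 2 completes the proof of Theorem 1. ∎

## Appendix E: Proof of Theorem 2

**Upper bound.** Use $\hat\mu_{\rm I}$ with no interpolation. Thus $Z_{-1}=0$, and $Z_\ell$ is the mean of the first $N_\ell$ draws in a scenario. This is MLMC with a smoothed test function, in the spirit of Giles et al. (2015).

The derivation of (C.1) applies with $\sigma_\ell=N_\ell^{-1/2}$. Since $N_\ell M_\ell\asymp n$, each level, and the final bias, contributes $\lesssim\rho^{\alpha-1-m/2}n^{-1/2}$ to $\mathbb E\mathcal E_\rho$. By Lemma 2, the error is

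$$
\tilde{\mathcal O}\Big(\rho_0^{\alpha+\beta}+n^{-1/2}\max\{1,\rho_0^{\alpha-1-m/2}\}\Big).
$$

Taking $\rho_0\asymp n^{-1/(2\beta+m+2)}$ gives the result. For $m=\alpha=1$ and $\beta=0$, the proof of Corollary 1 with $A=1/2$ and $b=0$ removes the logarithms.

**Lower bound.** Let $Y\mid\theta\sim\mathcal N(J(\theta),\mathrm{Id})$, and put $\eta=1/(4\sqrt m)$. Fix a smooth density $p_0$ that is supported in the unit ball and bounded away from zero on $[-2\eta,2\eta]^m$. Fix a non-zero $H\in C_c^\infty((0,1)^m)$, and let $\varphi=\partial_1H$.

Tile $[-\eta,\eta]^m$ by $K\asymp\rho^{-m}$ cubes of side $\rho$ with lower corners $z_\kappa$. Set $\varphi_\kappa=\varphi((\cdot-z_\kappa)/\rho)$. For $\epsilon\in\{\pm1\}^K$, let $J$ have density

$$
p_\epsilon=p_0+\delta\sum_\kappa\epsilon_\kappa\varphi_\kappa,\qquad\delta\le c\rho^\beta .
$$

These densities are admissible for small $c$. Let $\mathbf P_\epsilon$ be the law of the algorithm's seed and observations, and let $\epsilon^\kappa$ be $\epsilon$ with entry $\kappa$ flipped. We claim that

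$$
\sum_\kappa\mathrm{KL}(\mathbf P_\epsilon\,\|\,\mathbf P_{\epsilon^\kappa})\lesssim\delta^2\rho^2n.\tag{E.1}
$$

Suppose scenario $t$ receives $N_t$ draws, with mean $\bar Y_t$. Its likelihood is proportional to $L_t(z)=\exp(-N_t|z-\bar Y_t|^2/2)$, where $L_t=1$ if $N_t=0$. The allocation rule cancels from the likelihood ratio, so

$$
\frac{d\mathbf P_{\epsilon^\kappa}}{d\mathbf P_\epsilon}=\prod_t(1+R_{t\kappa}),\qquad R_{t\kappa}=\frac{\int(p_{\epsilon^\kappa}-p_\epsilon)L_t}{\int p_\epsilon L_t}.
$$

Under $\mathbf P_\epsilon$, $R_{t\kappa}$ is the posterior mean of $(p_{\epsilon^\kappa}/p_\epsilon-1)(J(\theta_t))$. Hence $\mathbb ER_{t\kappa}=0$, and $|R_{t\kappa}|\le1/2$ for small $c$. Also $R_{t\kappa}=0$ when $N_t=0$, so $\mathbb E\sum_t|R_{t\kappa}|\le n$. Using $-\log(1+x)\le-x+x^2$ for $|x|\le1/2$, we obtain

$$
\mathrm{KL}(\mathbf P_\epsilon\,\|\,\mathbf P_{\epsilon^\kappa})\le\mathbb E\sum_tR_{t\kappa}^2.
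$$

Now let $N_t\ge1$, and let $l$ be the factor of $L_t$ that depends on $z_1$. Integration by parts in $z_1$ and the product form of $L_t$ give

$$
\sum_\kappa|R_{t\kappa}|\lesssim\delta\rho\,\frac{\int_{-\eta}^{\eta}|l'|}{\int_{-2\eta}^{2\eta}l}.
$$

Let $z_*$ be the point of $[-\eta,\eta]$ nearest to the mode of $l$. By unimodality, the numerator is at most $2l(z_*)$. Consider the interval of length $\eta/\sqrt{N_t}$ starting at $z_*$ and directed towards the mode, in either direction if $z_*$ is the mode. On this interval $l\ge e^{-\eta^2/2}l(z_*)$. The denominator is therefore $\gtrsim l(z_*)/\sqrt{N_t}$.

It follows that, for every realisation of the data,

$$
\sum_\kappa R_{t\kappa}^2\le\Big(\sum_\kappa|R_{t\kappa}|\Big)^2\lesssim\delta^2\rho^2N_t.
$$

Summing over $t$ and using $\mathbb E\sum_tN_t\le n$ proves (E.1).

Finally, (B.2) holds with $f_\kappa=\rho^\alpha\varphi_\kappa$. Flipping $\epsilon_\kappa$ changes $\mu(f_\kappa)$ by $2\delta\rho^{\alpha+m}\|\varphi\|_{L_2}^2$. Assouad's lemma, Pinsker's inequality and (E.1) give

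$$
e_n^{\rm bb}\gtrsim K\delta\rho^{\alpha+m}\Big(1-C\sqrt{\delta^2\rho^2n/K}\Big).
$$

Choosing $\rho\asymp n^{-1/(2\beta+m+2)}$ and $\delta=c\rho^\beta$, with $c$ small, gives $e_n^{\rm bb}\gtrsim n^{-(\alpha+\beta)/(2\beta+m+2)}$. Choosing $K=1$ and $\delta$ a small multiple of $n^{-1/2}$ gives $e_n^{\rm bb}\gtrsim n^{-1/2}$. ∎
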